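# Individual heterogeneity as a substitute for generated regressors in monotone index models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study models in which a possibly discrete outcome depends, through an unknown monotone link, on an index $\theta_0(X)+T\theta_1(X)$ with nonparametric parameter functions and an endogenous treatment $T$. The usual remedy for endogeneity is a first-stage model and a generated control. We show that heterogeneity can replace both. The main conditions are that $X$ is independent of the unobservables given treatment and instrument, that $\theta(X)$ varies in every direction, and that the treatment has enough support (three values in the scalar case). A Korn-type inequality then shows that the outcome regression determines the normalized parameter functions up to a constant shift of the slopes, with error at most proportional to the prediction error. Under a common-support condition, an independent and relevant instrument removes the shift. The treatment may be discrete or set in equilibrium. Constrained ReLU networks therefore estimate $\theta$ at the $L^2$ rate of the outcome regression, up to logarithms. Given a known smoothness class with a rate somewhat faster than $n^{-1/4}$, an adversarially weighted estimator yields root-$n$ confidence intervals for averages of the parameters and of the average structural function. An example shows that identification can fail when slopes are homogeneous.

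## 1 Introduction

Targeted prices and policies require knowing how responses differ across individuals. Farrell, Liang and Misra (2020) model these differences by turning the parameters of a structural model into functions $\theta(X)$ of individual characteristics, fitted by neural networks. Ding and Shi (2024) carry this program to endogenous treatments. They estimate a first stage $T=g(Z)+V$ and add a second network module for a control function $m(V)$.

This route follows Newey, Powell and Vella (1999), Blundell and Powell (2004) and Imbens and Newey (2009), and it has two costs. The first is statistical: the error in the generated regressor generally requires its own correction (Hahn and Ridder, 2013; Escanciano and Pérez-Izquierdo, 2026; Escanciano and Gazzei, 2026). The second is that a valid control need not exist. It generally does not when the treatment is discrete, depends on several unobservables, or is an equilibrium price (Kasy, 2011; Blundell and Matzkin, 2014). Without a first-stage model, instruments typically give only bounds for discrete outcomes (Chesher, 2010; Chesher, Rosen and Smolinski, 2013).

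Our starting point is a feature of the Ding–Shi architecture: characteristics enter one module and confounding enters the other. We show that, with sufficiently rich heterogeneity, this separation makes the first stage unnecessary. We let the link be an unknown, strongly monotone function that can change arbitrarily with the treatment and the instrument, and prove three results.

1. **Identification and stability** (Theorems 1 and 2). On a connected region where $\theta(X)$ has a density bounded above and below, prediction error controls the error in $\theta$, up to a common slope shift. This needs no instrument. The support condition on the treatment is necessary and sufficient for the underlying inequality. An independent, relevant instrument fixes the shift if some index values occur at every treatment.
2. **Rates** (Theorem 3 and Corollary 1). For Hölder functions, constrained least squares over ReLU networks estimates $\theta$ at the regression rate, up to logarithms. There is no loss from ill-posedness.
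3. **Inference** (Theorems 4 and 5). Under an entropy bound, smooth averages and policy values within the common support have an orthogonal score and root-$n$ confidence intervals. No smoothness of the Riesz representer is required.

These results have substantive restrictions. Characteristics must carry no information about the unobservables once treatment and instrument are known. This fits posted prices, but generally excludes treatments targeted on $X$. Point identification also requires the treatment to act only through the index. Variables are bounded, and our rates are in $L^2$ rather than sup-norm.

The closest earlier work also uses covariates to trace out the distribution of unobservables. Lewbel (2000) needs no first stage, but needs a special regressor that enters linearly and has large support; the resulting problem can be irregular (Khan and Tamer, 2010). Kashaev (2018) replaces large support by a parametric assumption on a latent index. Vytlacil and Yildiz (2007) offset a binary treatment by a covariate shift, using a threshold-crossing first stage. Berry and Haile (2024) identify demand from many consumers per market and nonparametric instrumental-variable conditions. They allow random coefficients and nonlinear price effects, which our point identification result does not, and they do not study estimation. We need one consumer per market and only a finite-dimensional instrument condition. To our knowledge, identification from unknown intercept and slope functions, and its Lipschitz stability, are new.

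We borrow several ideas. That a few families of parallel level sets force a cardinal scale is classical (Debreu, 1960; Artstein-Avidan and Slomka, 2017). Our quantitative version adapts the proof of Korn's inequality in Duvaut and Lions (1976). Reading the sign of an effect from an instrument is related to Abrevaya, Hausman and Khan (2010). Our weights are a nonlinear version of those of Hirshberg and Wager (2021).

Section 2 explains the argument and Section 3 sets out the model. Section 4 treats identification and rates, and Sections 5 and 6 treat inference. Section 7 gives the counterexample and Section 8 concludes. Proofs are in the Appendix.

## 2 A Semiparametric Framework without Generated Regressors

Take a scalar outcome and treatment, and write $W=(T,Z)$. The control function model specifies the regression of $Y$ on $(X,W)$ as $G(\theta_0(X)+T\theta_1(X)+m(T-g(Z)))$. We assume only that it equals

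$$F\big(\theta_0(X)+T\theta_1(X),\,W\big)$$

for some $F$ increasing in its first argument.

At each treatment value $t$, the data then rank individuals by $\nu_t=\theta_0+t\theta_1$. So they reveal $\nu_t$ only up to an increasing transformation $\varphi_t$. But the indices at different treatments are linked: for instance, $\nu_{-1}+\nu_1=2\nu_0$. A rival model must obey the same identity, so

$$\varphi_{-1}(\nu_{-1})+\varphi_1(\nu_1)=2\varphi_0\big((\nu_{-1}+\nu_1)/2\big).$$

If intercepts and slopes vary freely, then so do $\nu_{-1}$ and $\nu_1$. The three transformations must then be affine with a common slope. Hence $\theta$ is known up to $\theta\mapsto\lambda\theta+c$.

The scale and the intercept's location are normalizations. Endogeneity has therefore been reduced to one unknown number, the shift in the slope, and the instrument has to determine only that number. The rest of the paper makes this argument quantitative and extends it to vector indices.

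## 3 Model Setting and Examples

We observe i.i.d. copies of $(Y,X,T,Z)$, where $Y\in\mathbb R^J$, $T$ is a $J\times d$ matrix, and $X,Z$ are random vectors. Put $W=(T,Z)$, $k=J+d$ and

$$\Pi(t)=\begin{pmatrix}I_J&t\end{pmatrix},\qquad \Gamma(t)=\begin{pmatrix}-t\\ I_d\end{pmatrix}.$$

The columns of $\Gamma(t)$ span the kernel of $\Pi(t)$. The model is

$$Y=h(\nu,U),\qquad \nu=\Pi(T)\theta^*(X)=\theta_0^*(X)+T\theta_1^*(X).\tag{1}$$

The functions $h$ and $\theta^*$ are unknown, and $U$ may have any dimension. There is no equation for $T$.

Fix known constants $B\ge2$ and $\kappa>0$. Throughout, $|h|,|T|,|\theta^*|\le B/2$ in Euclidean or operator norm. All index values used below lie in $\mathcal U=[-2B^2,2B^2]^J$. Define

$$F^*(u,w)=\mathbb E[h(u,U)\mid W=w],\qquad G^*(u)=\mathbb E\,h(u,U).$$

The average structural function is $G^*(\Pi(t)\theta^*(x))$. We write $\lesssim$ for inequality up to a constant that depends neither on $n$ nor on the candidate functions.

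**Assumption 1** (Exclusion and monotonicity). *$U\perp X\mid W$. For all $w$ and all $u,\tilde u\in\mathcal U$,*

$$(F^*(u,w)-F^*(\tilde u,w))'(u-\tilde u)\ge\kappa|u-\tilde u|^2,\qquad |F^*(u,w)-F^*(\tilde u,w)|\le B|u-\tilde u|.$$

It follows that

$$f^*(X,W):=\mathbb E[Y\mid X,W]=F^*(\nu,W).\tag{2}$$

**Assumption 2** (Heterogeneity).

*(i) The law of $(X,W)$ has a density with values in $[1/B,B]$ with respect to the product of its marginals.*

*(ii) On a bounded, connected, open Lipschitz set $\Omega\subset\mathbb R^k$, the law of $\theta^*(X)$ has a Lebesgue density with values in $[1/B,B]$.*

*(iii) A known set $\mathcal X_0$ has $p_0=\mathbb P(X\in\mathcal X_0)>0$ and $\theta^*(\mathcal X_0)\subset\Omega$.*

The set $\Omega$ need not be known, and the law of $\theta^*(X)$ outside it is unrestricted. The set $\mathcal X_0$ is a trimming set. Write $1_0=1\{X\in\mathcal X_0\}$ and $\|g\|_{q,\Omega}=\|g\,1\{\theta^*(X)\in\Omega\}\|_{L^q(\mathbb P)}$. Since $h$ is unknown, we normalize

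$$\mathbb E[1_0\theta_0^*(X)]=0,\qquad \mathbb E[1_0(|\theta_0^*(X)|^2-1)]=0.\tag{3}$$

**Assumption 3** (Treatment variation). *The only $k\times k$ matrices $A$ with $\Pi(T)A\Gamma(T)=0$ almost surely are multiples of the identity.*

In blocks, the equation reads $A_{01}+TA_{11}-A_{00}T-TA_{10}T=0$. For $J=d=1$, Assumption 3 therefore says exactly that $T$ has at least three support points. In any dimension it holds if the support of $T$ has an interior point: the terms of each degree must then vanish identically, and testing on rank-one matrices gives the claim.

For the instrument, fix a known bounded $d\times J$ matrix function $\zeta$. Fix also a known $C^1$ probability density $\omega$ that vanishes outside a compact set $\mathcal K\subset\mathbb R^J$. For a link $F$ and $b\in\mathbb R^d$, let

$$M_F(b)=\mathbb E\Big[(\zeta(Z)-\mathbb E\zeta(Z))\int\omega(u)F(u+Tb,W)\,du\Big].$$

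**Assumption 4** (Instrument).

*(i) $U\perp Z$.*

*(ii) $\mathcal K\subset\Pi(t)\Omega$ for every $t$ in the support of $T$.*

*(iii) $|M_{F^*}(b)|\ge\kappa|b|$ for $|b|\le2B$.*

Part (i) gives $\mathbb E[F^*(u,W)\mid Z]=G^*(u)$, so $M_{F^*}(0)=0$. Part (ii) asks that some small range of index values occur at every treatment. It resembles the common choice probability condition of Berry and Haile (2024), and it does not require probabilities near zero or one. Part (iii) is a global relevance condition. It follows from monotonicity in the sense of Imbens and Angrist (1994).

**Lemma 1.** *Let $d=1$, let $Z\in\{0,1\}$ be nondegenerate, and let $T=T(Z)$ with $(U,T(0),T(1))\perp Z$. Suppose $T(1)\ge T(0)$ coordinatewise and $\mathbb P(T(1)\ne T(0))>0$. Suppose also that $\mathbb E[\mathbf 1'h(u,U)\mid T(0),T(1)]$ increases in each coordinate of $u\in\mathcal U$ with slope at least $\kappa_0>0$. Then Assumption 4(iii) holds with $\zeta(z)=z\mathbf 1'$ and some $\kappa>0$.*

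**EXAMPLE 1** (*Control function model*). Consider the generic model of Ding and Shi (2024), with the control function restriction imposed given $(X,T,Z)$. It has the form (2) with $F^*(u,w)=G(u+m(t-g(z)))$. The inequalities in Assumption 1 hold when $G'$ is positive and continuous and $m$ is bounded. If $V$ and the outcome noise are jointly independent of $Z$, Assumption 4(i) holds. We never estimate $g$ or $m$, and $G$ may be unknown.

**EXAMPLE 2** (*Demand with equilibrium prices*). A consumer chooses among $J$ goods and an outside option. Good $j$ gives utility $\theta^*_{0j}(X)+T_j\theta_1^*(X)+\Xi_j+\epsilon_j$. The $\epsilon_j$ are independent logit shocks, and $\Xi$ is a bounded vector of demand shocks with unknown law. Prices $T$ are any function of $\Xi$, unobserved costs and an independent cost shifter $Z$. The characteristics $X$ are independent of all these variables.

Assumption 1 holds because the logit Jacobian is uniformly positive definite on bounded sets. Lemma 1 applies to a binary cost shifter that weakly raises all prices and sometimes changes them. Neither firm conduct nor equilibrium selection has to be specified.

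**EXAMPLE 3** (*Sample selection and random slopes*). Let $Y=h(\nu,T,U)$ be observed only when $D=1$, with $(U,D)\perp X\mid W$. Then (2) holds in the selected sample. Theorem 2(a) uses Assumption 1 only through (2) and the two inequalities on $F^*$, so it covers this case. Theorem 2(b) does not.

## 4 Structural Deep Learning without Generated Regressors

### 4.1 Identification and stability

The first theorem is the quantitative form of the argument in Section 2. It requires no smoothness of any function involved.

**Theorem 1** (Rigidity). *Let Assumption 2(i)–(ii) hold and let $1<q<\infty$. Under Assumption 3, for all bounded measurable $\theta$ and $\varphi$,*

$$\min_{\lambda\in\mathbb R,\,c\in\mathbb R^k}\|\theta-\lambda\theta^*-c\|_{q,\Omega}\lesssim\|\Pi(T)\theta(X)-\varphi(\nu,W)\|_{q,\Omega}.\tag{4}$$

*If Assumption 3 fails, there are $\theta,\varphi$ for which the right side is zero and the left side is positive.*

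A candidate is a pair $S=(\theta,F)$, with fitted regression $f_S(x,w)=F(\Pi(t)\theta(x),w)$. We ask candidates to satisfy the model's restrictions up to a tolerance $\tau\ge0$.

**(C1)** $|\theta|,|F|\le B$, and for all $w$ and $u,\tilde u\in\mathcal U$,

$$(F(u,w)-F(\tilde u,w))'(u-\tilde u)\ge\kappa|u-\tilde u|^2-\tau|u-\tilde u|,$$
$$|F(u,w)-F(\tilde u,w)|\le B|u-\tilde u|+\tau.$$

**(C2)** $|\mathbb E[1_0\theta_0]|\le\tau$ and $|\mathbb E[1_0(|\theta_0|^2-1)]|\le\tau$.

**(C3)** $|M_F(b)|\ge\kappa|b|-\tau$ for $|b|\le2B$.

The structural error of a candidate is

$$\delta(S)=\|\theta-\theta^*\|_{2,\Omega}+\|(F-F^*)(\nu,W)\|_{2,\Omega}.$$

**Theorem 2** (Prediction error controls structural error). *Let Assumptions 1–3 hold. Let $S$ satisfy (C1) and (C2), and put $e=\|f_S-f^*\|_{2,\Omega}+\tau$.*

*(a) There is $c_1\in\mathbb R^d$ such that*

$$\|\theta_0-\theta_0^*\|_{2,\Omega}+\|\theta_1-\theta_1^*-c_1\|_{2,\Omega}\lesssim e.$$

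*(b) If Assumption 4 and (C3) also hold, then*

$$\delta(S)+\|\mathbb EF(\cdot,W)-G^*\|_{L^2(\mathcal K)}\lesssim e.$$

A rival structure that satisfies the same assumptions and generates the same data has $e=0$. So $\theta^*(X)$ is identified for almost all individuals with parameters in $\Omega$, and $G^*$ is identified almost everywhere on $\mathcal K$. By part (a), differences in slopes between these individuals are identified without an instrument. The theorem is deterministic, so it applies to the output of any training algorithm that meets the constraints.

### 4.2 Convergence of the structural network estimator

Let $S^*=(\theta^*,F^*)$. Let $d_\infty(S,\tilde S)$ be the largest of the sup-norm distances between the two parameter functions, the two links and the two fitted regressions. Write $N(\epsilon,\mathcal S)$ for covering numbers in this metric.

Take a sequence $\rho_n$ with $\bar\rho_n=\rho_n\log n\to0$, and a class $\mathcal S_n$ whose members satisfy (C1) with $\tau=2\rho_n$. Let $\mathcal A_n\subset\mathcal S_n$ consist of the members that satisfy (C2) and (C3) with $\tau=\bar\rho_n$ when expectations are replaced by sample means $\mathbb E_n$. Define

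$$\mathcal C_n=\Big\{S\in\mathcal A_n:\ \mathbb E_n|Y-f_S|^2\le\inf_{\tilde S\in\mathcal A_n}\mathbb E_n|Y-f_{\tilde S}|^2+\bar\rho_n^2\Big\}.\tag{5}$$

The estimator $\hat S=(\hat\theta,\hat F)$ is any measurable selection from $\mathcal C_n$.

**Theorem 3.** *Let Assumptions 1–4 hold. Suppose some $S_n^\circ\in\mathcal S_n$ has $d_\infty(S_n^\circ,S^*)\le\rho_n$, and*

$$\int_0^{\rho_n}\sqrt{1+\log N(\epsilon,\mathcal S_n)}\,d\epsilon\le\sqrt n\,\rho_n^2.\tag{6}$$

*Then, with probability tending to one, $S_n^\circ\in\mathcal C_n$ and*

$$\sup_{S\in\mathcal C_n}\big\{\|f_S-f^*\|_2+\delta(S)\big\}\lesssim\bar\rho_n.$$

**Corollary 1.** *Let Assumptions 1–4 hold, with $X$ and $W$ in cubes of dimensions $d_x$ and $d_w$. Let $\theta^*$ be $\beta$-Hölder and let $F^*$ be $s$-Hölder in $(u,w)$. For a suitable class of pairs of ReLU networks,*

$$\delta(\hat S)=O_P\Big(\big(n^{-\beta/(2\beta+d_x)}+n^{-s/(2s+J+d_w)}\big)\log^3n\Big).$$

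*If $J=d=1$, $d_x\ge2$ and $\beta\ge1$, there is a family of such models, with common constants, over which every estimator has worst-case risk $\mathbb E\|\hat\theta-\theta^*\|^2_{2,\Omega}\gtrsim n^{-2\beta/(2\beta+d_x)}$.*

When the first term dominates, endogeneity and the unknown link cost at most logarithmic factors relative to a regression on $X$ alone. This contrasts with general nonparametric instrumental regression, which is ill-posed (Newey and Powell, 2003).

## 5 Semiparametric Inference and Influence Function

Let $t^*(x)$ be a treatment rule and put $\nu^*=\Pi(t^*(X))\theta^*(X)$. For known functions $H$ and $\pi$, the target is the scalar

$$\mu^*=\mathbb E\big[H(X,\theta^*(X))+\pi(X)'G^*(\nu^*)\big].\tag{7}$$

The first term covers moments of the individual parameters. In Example 2, with $\pi$ equal to profit margins, the second is the expected profit from personalized prices $t^*$. These prices need not occur in the data.

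**Assumption 5.**

*(i) $H(x,\cdot)$ is twice continuously differentiable. It and its derivatives are bounded uniformly over $x$ and $|\theta|\le B$, and $\pi$ is bounded. Both $H$ and $\pi$ vanish for $x\notin\mathcal X_0$.*

*(ii) The rule $t^*$ takes finitely many values, $|t^*|\le B/2$, and $\nu^*\in\mathcal K$ whenever $\pi(X)\ne0$.*

*(iii) $S^*$ belongs to a known class $\mathcal S$ whose members satisfy (C1) with $\tau=0$. Their links have uniformly bounded derivatives in $u$ up to an integer order $s\ge2$. Moreover $\log N(\epsilon,\mathcal S)\lesssim\epsilon^{-\gamma}$ with $0<\gamma<2-2/s$.*

For the Hölder classes of Corollary 1, $\gamma=\max\{d_x/\beta,(J+d_w)/s\}$. As $s$ grows, part (iii) approaches $\beta>d_x/2$, which is the usual $n^{-1/4}$ requirement.

Let $O=(Y,X,W,\tilde W)$, where $\tilde W=(\tilde T,\tilde Z)$ is taken from an independent observation. Define

$$H_S=H(X,\theta(X))+\pi(X)'F\big(\Pi(t^*(X))\theta(X),\tilde W\big),$$

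$$r_S=\begin{pmatrix}1_0\,\theta_0(X)\\ 1_0\,(|\theta_0(X)|^2-1)\\ (\zeta(Z)-\zeta(\tilde Z))\int\omega(u)F(u,W)\,du\end{pmatrix}\in\mathbb R^{k+1}.$$

Then $\mathbb EH_{S^*}=\mu^*$ and $\mathbb Er_{S^*}=0$. The vector $r_S$ collects the normalizations and the instrument moment.

**Theorem 4** (Orthogonal score). *Let Assumptions 1–5 hold. There is $\eta^*\in\mathbb R^{k+1}$, and for each $q\in(1,2]$ a function $\alpha^*(X,W)\in L^{q/(q-1)}$, such that*

$$\psi_S=H_S-\eta^{*\prime}r_S+\alpha^{*\prime}(Y-f_S)$$

*satisfies $|\mathbb E\psi_S-\mu^*|\lesssim\delta(S)^{(2-1/s)/q}$ for all $S\in\mathcal S$.*

For $q$ near one the exponent exceeds one, so the score is Neyman orthogonal. In instrumental-variable problems, the existence of a representer such as $\alpha^*$ usually has to be assumed. Here it follows from (4) by duality.

## 6 Estimation Procedure and Asymptotic Normality

Form three independent samples of $n$ copies of $O$, which takes at most $6n$ observations. Denote their sample means by $\mathbb E_1,\mathbb E_2,\mathbb E_3$.

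**Stage 1: fitting.** On sample 1, compute $\mathcal C_n$ and $\hat S$ from (5). Use $\mathcal S_n=\mathcal S$ and $\rho_n=Cn^{-1/(2+\gamma)}$, with $C$ large enough for (6).

**Stage 2: adversarial weighting.** The candidates

$$\hat S_{\lambda,c}=\Big((1+\lambda)\hat\theta+c,\ \ \hat F\Big(\frac{u-\Pi(t)c}{1+\lambda},\,w\Big)\Big)$$

all have the same fitted regression. Let $\hat\eta$ solve the $k+1$ linear equations

$$\nabla_{\lambda,c}\,\mathbb E_2\big[H_{\hat S_{\lambda,c}}-\eta'r_{\hat S_{\lambda,c}}\big]\Big|_{(\lambda,c)=0}=0,\tag{8}$$

and put $g_S=H_S-\hat\eta'r_S$. Assign a weight $\alpha_i\in\mathbb R^J$ to each observation in sample 2, and define the imbalance

$$I(\alpha)=\sup_{S,\tilde S\in\mathcal C_n}\mathbb E_2\big[g_S-g_{\tilde S}-\alpha'(f_S-f_{\tilde S})\big].$$

Let $\hat\alpha$ minimize the strictly convex criterion

$$\sqrt n\,(\log n)\,I(\alpha)+\mathbb E_2|\alpha|^4.\tag{9}$$

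This stage does not use the outcomes in sample 2.

**Stage 3: inference.** Set

$$\hat\mu=\mathbb E_3g_{\hat S}+\mathbb E_2[\hat\alpha'(Y-f_{\hat S})],$$

$$\hat\sigma^2=\mathbb E_3(g_{\hat S}-\mathbb E_3g_{\hat S})^2+\mathbb E_2\big(\hat\alpha'(Y-f_{\hat S})\big)^2.$$

These quantities are well defined with probability tending to one.

**Theorem 5.** *Let Assumptions 1–5 hold and suppose $\operatorname{Var}(H_{S^*}-\eta^{*\prime}r_{S^*})>0$. Then $\hat\sigma=O_P(1)$ and*

$$\sqrt n\,(\hat\mu-\mu^*)/\hat\sigma\ \xrightarrow{d}\ \mathcal N(0,1).$$

In this procedure the adversary ranges over a smoothness class that contains the truth, rather than over the networks of Corollary 1. We do not claim semiparametric efficiency, and we do not analyze algorithms for (5) or for the supremum in $I(\alpha)$.

## 7 A Design with Homogeneous Slopes

Assumption 2(ii) requires slopes as well as intercepts to vary. The next result shows that variation in the intercept alone is not enough.

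Let $X\sim\mathrm{Unif}[-\sqrt3,\sqrt3]$, $U\sim\mathcal N(0,1)$, $V\sim\mathrm{Unif}[0,1]$ and $Z$ be independent. The instrument may have any nondegenerate law on $[0,1]$. Set

$$T=Z+V,\qquad Y=1\{X+T/2>U\}.$$

**Proposition 1.** *For every sufficiently small $|\epsilon|$, the same data satisfy*

$$Y=1\{X+\epsilon\sin(4\pi X)+T/2>U_\epsilon\}$$

*for some $U_\epsilon$. After normalization, each of these structures satisfies Assumptions 1, 2(i), 3 and 4, with $\Omega$ in Assumption 4(ii) replaced by the range of its parameter function. The difference between its average structural function at $(x,t)=(1/8,3/4)$ and at $(0,1)$ has the sign of $\epsilon$.*

In this design the data cannot even rank two counterfactual probabilities.

## 8 Conclusion

When characteristics are excluded from the confounding and move the index parameters in every direction, they determine those parameters up to a common slope shift, given enough treatment variation. Under a common-support condition, a relevant instrument determines the shift. Estimation is then as stable as regression, and sufficient smoothness gives root-$n$ inference, with no model for the treatment. Sup-norm rates, efficient estimation, and identification of the shift under unobserved random slopes remain open.

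# APPENDIX: PROOFS OF RESULTS

## Appendix A: Identification and Stability

Let $Q$ be the law under which $X$ is drawn conditionally on $\theta^*(X)\in\Omega$, and $W$ is drawn independently from its marginal. By Assumption 2(i), the norms $\|\cdot\|_{q,\Omega}$ and $\|\cdot\|_{L^q(Q)}$ are equivalent on functions of $(X,W)$.

We use Nečas's inequality (Amrouche and Girault, 1994, Section 2). On a bounded connected Lipschitz domain, for $1<q<\infty$, $m\in\{0,-1\}$ and $g\in W^{m,q}(\Omega)$,

$$\min_{\lambda\in\mathbb R}\|g-\lambda\|_{W^{m,q}}\lesssim\|\nabla g\|_{W^{m-1,q}}.\tag{10}$$

Here $W^{-j,q}$ is the dual of $W_0^{j,q/(q-1)}$. Differentiation maps $W^{m,q}$ boundedly into $W^{m-1,q}$.

### A.1 Proof of Theorem 1

Work under $Q$. Let $\xi=\Pi(T)\theta(X)-\varphi(\nu,W)$ and $e=\|\xi\|_{L^q(Q)}$.

*Step 1: Reduction to a vector field on $\Omega$.* Put $v(a)=\mathbb E[\theta(X)\mid\theta^*(X)=a]$. Since $X$ and $W$ are independent,

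$$\bar\xi(a,w):=\mathbb E[\xi\mid\theta^*(X)=a,W=w]=\Pi(t)v(a)-\varphi(\Pi(t)a,w).$$

Jensen's inequality and the lower bound on the density give

$$\mathbb E\int_\Omega|\bar\xi(a,W)|^q\,da\lesssim e^q,\qquad \big\|\Pi(T)\{\theta(X)-v(\theta^*(X))\}\big\|_{L^q(Q)}\le2e.\tag{11}$$

The map $c\mapsto(\mathbb E|\Pi(T)c|^q)^{1/q}$ is a norm on $\mathbb R^k$. Indeed, if it vanished at some $c\ne0$, the rank-one matrix $cc'$ would violate Assumption 3, since $k\ge2$. By independence,

$$\|\theta(X)-v(\theta^*(X))\|_{L^q(Q)}\lesssim e.\tag{12}$$

*Step 2: The Jacobian of $v$ is nearly scalar.* Let $(\nabla v)_{ij}=\partial_jv_i$ in the sense of distributions. The function $a\mapsto\varphi(\Pi(t)a,w)$ is constant along the columns of $\Gamma(t)$. Hence

$$\Pi(t)(\nabla v)\Gamma(t)=(\nabla\bar\xi(\cdot,w))\Gamma(t).\tag{13}$$

Define a linear map on $k\times k$ matrices by

$$\mathcal L(A)=\mathbb E[\Pi(T)'\Pi(T)A\,\Gamma(T)\Gamma(T)'].$$

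It is symmetric for the Frobenius inner product, and $\langle A,\mathcal LA\rangle=\mathbb E\|\Pi(T)A\Gamma(T)\|_F^2$. By Assumption 3 its kernel is $\mathbb RI$. It is therefore invertible on matrices of trace zero.

Multiply (13) by $\Pi(t)'$ on the left and $\Gamma(t)'$ on the right, and average over $w$. Each entry of $\mathcal L(\nabla v)$ becomes a finite sum of terms $\partial_j\mathbb E[\chi(T)\bar\xi_i(\cdot,W)]$ with $\chi$ bounded. By (11), each term has $W^{-1,q}$ norm $\lesssim e$. Consequently

$$\nabla v=\sigma I+E,\qquad \sigma=k^{-1}\operatorname{div}v\in W^{-1,q},\qquad\|E\|_{W^{-1,q}}\lesssim e.$$

*Step 3: The scalar is nearly constant.* Given $j$, choose $i\ne j$. Then $\partial_iv_i=\sigma+E_{ii}$ and $\partial_jv_i=E_{ij}$. Equality of mixed derivatives gives

$$\partial_j\sigma=\partial_iE_{ij}-\partial_jE_{ii}.$$

Thus $\|\nabla\sigma\|_{W^{-2,q}}\lesssim e$. By (10) with $m=-1$, some $\lambda$ has $\|\sigma-\lambda\|_{W^{-1,q}}\lesssim e$.

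It follows that $\nabla(v-\lambda a)=(\sigma-\lambda)I+E$ has $W^{-1,q}$ norm $\lesssim e$. By (10) with $m=0$, some $c$ has $\|v-\lambda a-c\|_{L^q(\Omega)}\lesssim e$. The upper bound on the density and (12) now give (4).

*Step 4: Necessity.* Suppose a nonscalar $A$ has $\Pi(T)A\Gamma(T)=0$. Then $\Pi(T)A$ vanishes on the kernel of $\Pi(T)$, so $\Pi(T)A=(A_{00}+TA_{10})\Pi(T)$. Take $\theta=A\theta^*$ and $\varphi(u,w)=(A_{00}+tA_{10})u$ on $\mathcal U$. The right side of (4) is zero. The left side is positive because $\Omega$ is open and $A$ is not scalar. ∎

### A.2 Proof of Theorem 2

We first record a consequence of Assumption 4(ii): for every measurable $g\ge0$,

$$\int_{\mathcal K}\mathbb Eg(u,W)\,du\lesssim\mathbb E_Q\,g(\nu,W).\tag{14}$$

The map $(a_0,a_1)\mapsto(a_0+ta_1,a_1)$ has unit Jacobian. So, under $Q$, the density of $\nu$ at $u$ given $W=w$ is at least a constant times the volume of $\{a_1:(u-ta_1,a_1)\in\Omega\}$. This volume is lower semicontinuous in $(u,t)$ by Fatou's lemma. It is positive on the compact set $\mathcal K\times\operatorname{supp}T$, hence bounded below there. This proves (14).

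All functions in the theorem are bounded, so we may assume that $e$ is below any fixed positive constant. Norms in this proof are those of $L^2(Q)$.

*Step 1: Rigidity.* Let $\tilde X$ be a conditionally independent copy of $X$ given $(\nu,W)$. Then $f^*(X,W)=f^*(\tilde X,W)$. By (C1) and Cauchy–Schwarz,

$$\kappa|\Pi(T)(\theta(X)-\theta(\tilde X))|\le|f_S-f^*|(X,W)+|f_S-f^*|(\tilde X,W)+\tau.$$

Put $\varphi(\nu,W)=\mathbb E_Q[\Pi(T)\theta(X)\mid\nu,W]$. Jensen's inequality gives $\|\Pi(T)\theta-\varphi\|\lesssim e$. Theorem 1 then provides $\lambda$ and $c=(c_0,c_1)$ with $\|\theta-\lambda\theta^*-c\|\lesssim e$.

*Step 2: Normalization.* Restrict this bound to $\mathcal X_0$ and compare (C2) with (3). The means give $|c_0|\lesssim e$. The second moments then give $\big||\lambda|-1\big|\lesssim e$.

Suppose $\lambda<0$. Now let $\tilde X$ be an independent copy of $X$ under $Q$. Write $[g]=g(X,W)-g(\tilde X,W)$ and $\nu_S=\Pi(T)\theta(X)$. Then $\|[\nu_S]+[\nu]\|\lesssim e$ and $\|[f_S]-[f^*]\|\lesssim e$. Assumption 1 and (C1) give

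$$\kappa\|[\nu]\|^2\le\mathbb E_Q\,[f^*]'[\nu]\le-\mathbb E_Q\,[f_S]'[\nu_S]+Ce\lesssim e.$$

The left side is a positive constant, so this is impossible for small $e$. Therefore

$$\|\theta-\theta^*-(0,c_1)\|\lesssim e,\tag{15}$$

which proves (a).

*Step 3: The instrument.* For small $e$, (15) implies $|c_1|\le2B$. By (15) and the upper bound in (C1),

$$\|F(\nu+Tc_1,W)-F^*(\nu,W)\|\lesssim e.\tag{16}$$

By (14) and (16), $|M_F(c_1)-M_{F^*}(0)|\lesssim e$. Since $M_{F^*}(0)=0$, condition (C3) gives $|c_1|\lesssim e$.

Now (15), (16) and (C1) give $\delta(S)\lesssim e$. The bound for $G^*=\mathbb EF^*(\cdot,W)$ follows from (14) and Jensen's inequality. ∎

### A.3 Proof of Lemma 1

Iterated expectations and independence give

$$M_{F^*}(b)=\operatorname{Var}(Z)\int\omega(u)\,\mathbb E\big[\mathbf 1'h(u+T(1)b,U)-\mathbf 1'h(u+T(0)b,U)\big]du.$$

Condition on $(T(0),T(1))$. The conditional mean of the difference has the sign of $b$, and its modulus is at least $\kappa_0|b|\,\mathbf 1'(T(1)-T(0))$. So we may take $\kappa=\kappa_0\operatorname{Var}(Z)\,\mathbb E\,\mathbf 1'(T(1)-T(0))>0$. ∎

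### A.4 Proof of Proposition 1

For small $|\epsilon|$, the function $\Lambda(x)=x+\epsilon\sin(4\pi x)$ is increasing. Hence $Y=1\{\Lambda(X)>\Lambda(U-T/2)\}$. This is the stated representation, with

$$U_\epsilon=U+\epsilon\sin(4\pi U-2\pi T).$$

Given $(U,Z)$, the fractional part of $T$ is uniform. Therefore $U_\epsilon\perp Z$. Also $X\perp(U_\epsilon,W)$, and $T$ has infinite support.

The variable $\Lambda(X)$ has mean zero and standard deviation $\sigma_\epsilon\to1$ as $\epsilon\to0$. After division by $\sigma_\epsilon$, the link is

$$F_\epsilon(u,w)=\Phi\big(\Lambda^{-1}(\sigma_\epsilon u-t/2)+t/2\big),$$

where $\Phi$ is the normal distribution function. Its derivative in $u$ is bounded above and away from zero on $\mathcal U$, uniformly for small $\epsilon$. The set $\mathcal K=[0,1]$ lies in the range of the index for every $t\in[0,2]$.

It remains to check relevance, with $\zeta(z)=z$. The function

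$$z\mapsto\mathbb E\int\omega(u)\Phi(u+(z+V)b)\,du$$

has derivative with the sign of $b$ and modulus $\gtrsim|b|$. Hence $|M_{F_0}(b)|\gtrsim|b|\operatorname{Var}(Z)$. Moreover,

$$M_{F_\epsilon}(b)-M_{F_0}(b)=\operatorname{Cov}\Big(Z,\int\omega(u-Tb)(F_\epsilon-F_0)(u,W)\,du\Big).$$

This vanishes at $b=0$. Its Lipschitz constant tends to zero with $\epsilon$, because $\omega$ is $C^1$ and $F_\epsilon\to F_0$ uniformly. So Assumption 4(iii) holds for small $\epsilon$.

Finally, the average structural function is a strictly increasing function of $\Lambda(x)+t/2$. At the two stated points this index equals $1/2+\epsilon$ and $1/2$. ∎

## Appendix B: Convergence Rates

We use two maximal inequalities. Let $\mathcal G$ be a class of functions with $L^2$ norms below $r$ and envelope $\bar g$. Put

$$\mathcal J(r)=\int_0^r\sqrt{1+\log N_{[\,]}(\epsilon,\mathcal G,L^2)}\,d\epsilon.$$

If $\bar g$ is bounded by a constant, then (van der Vaart and Wellner, 1996, Lemma 3.4.2)

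$$\sqrt n\,\mathbb E\sup_{\mathcal G}|(\mathbb E_n-\mathbb E)g|\lesssim\mathcal J(r)\Big(1+\frac{\mathcal J(r)}{r^2\sqrt n}\Big).\tag{17}$$

In general, with $a(r)=r/\sqrt{1\vee\log N_{[\,]}(r,\mathcal G,L^2)}$ (van der Vaart, 1998, Lemma 19.34),

$$\sqrt n\,\mathbb E\sup_{\mathcal G}|(\mathbb E_n-\mathbb E)g|\lesssim\mathcal J(r)+\sqrt n\,\mathbb E\big[\bar g\,1\{\bar g>\sqrt n\,a(r)\}\big].\tag{18}$$

Expectations of suprema are outer expectations where necessary.

### B.1 Proof of Theorem 3

By (6) and concavity, the entropy integral of $\mathcal S_n$ up to any $r\ge\rho_n$ is at most $\sqrt n\rho_nr$. Also $\sqrt n\rho_n\ge1$.

*Step 1: The constraints.* The functions averaged in (C2) and (C3) are bounded and Lipschitz in $S$ for $d_\infty$. They are also Lipschitz in $b$, as one sees by writing the integral as $\int\omega(u-Tb)F(u,W)du$. By (17) with $r$ constant, sample and population constraints differ by $O_P(\rho_n)$, uniformly in $(S,b)$.

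The candidate $S_n^\circ$ meets the population constraints with tolerance $O(\rho_n)$. So, with probability tending to one, $S_n^\circ\in\mathcal A_n$ and every member of $\mathcal A_n$ satisfies (C1)–(C3) with $\tau=2\bar\rho_n$.

*Step 2: Prediction error.* Let $\ell_S=|Y-f_S|^2-|Y-f^*|^2$ and $e_S=\|f_S-f^*\|_2$. Then $\mathbb E\ell_S=e_S^2$ and $\|\ell_S\|_2\lesssim e_S$. For $r\ge\rho_n$, (17) gives

$$\mathbb E\sup_{e_S\le r}|(\mathbb E_n-\mathbb E)\ell_S|\lesssim\rho_nr.$$

Summing over the shells with outer radii $r=2^j\bar\rho_n$, $j\ge0$, yields

$$\mathbb E\sup_{S\in\mathcal S_n}\frac{|(\mathbb E_n-\mathbb E)\ell_S|}{e_S^2+\bar\rho_n^2}\lesssim\frac{\rho_n}{\bar\rho_n}\to0.$$

Thus, with probability tending to one, all $S\in\mathcal S_n$ satisfy

$$\tfrac34e_S^2-\tfrac14\bar\rho_n^2\le\mathbb E_n\ell_S\le\tfrac54e_S^2+\tfrac14\bar\rho_n^2.$$

For large $n$ this gives $\mathbb E_n\ell_{S_n^\circ}\le\bar\rho_n^2/2$, while the infimum is at least $-\bar\rho_n^2/4$. Hence $S_n^\circ\in\mathcal C_n$. Every $S\in\mathcal C_n$ has $\mathbb E_n\ell_S\le3\bar\rho_n^2/2$, so $e_S\lesssim\bar\rho_n$. Theorem 2(b) completes the proof. ∎

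### B.2 Proof of Corollary 1

*Upper bound.* Let $\varrho$ be the sum of the two powers of $n$ in the statement, and put $K=\lceil n\varrho^2\rceil$. After rescaling inputs to unit cubes, use networks of depth $O(\log n)$ and width $O(K)$, with $O(K\log n)$ nonzero weights bounded by one.

By Theorem 5 of Schmidt-Hieber (2020), these networks approximate $\theta^*$ and $F^*$ uniformly with errors $O(K^{-\beta/d_x})$ and $O(K^{-s/(J+d_w)})$. Both are $O(\varrho)$. By Lemma 5 of that paper, their sup-norm entropy is

$$\lesssim K\log n\,\{\log^2n+\log(1/\epsilon)\}.$$

Their Lipschitz constants are at most $\exp(O(\log^2n))$, so the same entropy bound holds for $d_\infty$.

Take $\rho_n=\varrho\log^2n$, and keep the pairs that satisfy (C1) with $\tau=2\rho_n$. For large $n$ the approximating pair is kept and (6) holds. Theorem 3 gives the bound.

*Lower bound.* Let $Y=1\{\nu>U\}$ with $(U,T,Z)$ as in Section 7, and let $X$ be independent and uniform on $[0,1]^{d_x}$. Partition the cube into cells of side $\ell\asymp n^{-1/(2\beta+d_x)}$ with corners $x^{(j)}$. For a smooth nonzero bump $\phi$ supported in the open unit cube, set

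$$\theta_0^*(x)=\sqrt{12}\,(x_1-\tfrac12),\qquad\theta_1^*(x)=x_2-\tfrac12+c\,\ell^\beta\sum_j\iota_j\,\phi\Big(\frac{x-x^{(j)}}\ell\Big),\quad\iota_j\in\{0,1\}.$$

These functions lie in a fixed Hölder ball. For small $c$, the map $x_2\mapsto\theta_1^*(x)$ is a bijection onto $[-\frac12,\frac12]$ with derivative in $[\frac12,\frac32]$. So Assumption 2 holds with a common rectangle $\Omega$ and $\mathcal X_0$ the open cube. The other assumptions hold with $\mathcal K=[0,1]$, as in A.4 with $\epsilon=0$.

Flipping one $\iota_j$ changes $\theta^*$ by a squared $L^2$ distance of order $\ell^{2\beta+d_x}$. The Kullback–Leibler divergence between the two samples is $O(n\ell^{2\beta+d_x})=O(1)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that a fixed fraction of the $\ell^{-d_x}$ bits is misestimated on average. The worst-case risk is therefore $\gtrsim\ell^{2\beta}$. ∎

## Appendix C: Influence Function and Asymptotic Properties

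On the event $\{\pi(X)\ne0\}$, the index $\nu^*$ has a bounded density supported in $\mathcal K$. This follows from Assumptions 2(ii) and 5(ii), applied to each value of $t^*$. Together with (14), it gives, for $g\ge0$,

$$\mathbb E\big[g(\nu^*,\tilde W)1\{\pi(X)\ne0\}\big]\lesssim\mathbb E_Q\,g(\nu,W).\tag{19}$$

Below, $\partial F$ denotes the Jacobian in $u$.

### C.1 Proof of Theorem 4

*Step 1: Linearization.* For a bounded direction $\Delta=(\Delta_\theta,\Delta_F)$, define

$$D\Delta=\Delta_F(\nu,W)+\partial F^*(\nu,W)\Pi(T)\Delta_\theta(X),$$

$$L\Delta=\mathbb E\big[\partial_\theta H(X,\theta^*)\Delta_\theta+\pi'\{\Delta_F(\nu^*,\tilde W)+\partial F^*(\nu^*,\tilde W)\Pi(t^*)\Delta_\theta\}\big],$$

$$R\Delta=\big(\mathbb E[1_0\Delta_{\theta,0}],\ \ 2\mathbb E[1_0\theta_0^{*\prime}\Delta_{\theta,0}],\ \ M_{\Delta_F}(0)\big).$$

These are the linear parts of $f_S$, $\mathbb EH_S$ and $\mathbb Er_S$ at $S^*$. By (14) and (19),

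$$|L\Delta|+|R\Delta|\lesssim\|\Delta_\theta\|_{q,\Omega}+\|\Delta_F(\nu,W)\|_{q,\Omega}.\tag{20}$$

*Step 2: The multiplier.* The directions

$$\Delta^{\lambda,c}=\big(\lambda\theta^*+c,\ -\partial F^*(u,w)(\lambda u+\Pi(t)c)\big)$$

satisfy $D\Delta^{\lambda,c}=0$. Assumption 4(i) gives $\mathbb E[(\zeta(Z)-\mathbb E\zeta(Z))\partial F^*(u,W)]=0$ for each $u$. With (3), this yields

$$R\Delta^{\lambda,c}=\big(p_0c_0,\ 2p_0\lambda,\ -\nabla M_{F^*}(0)c_1\big).$$

The matrix $\nabla M_{F^*}(0)$ is invertible by Assumption 4(iii). Hence there is a unique $\eta^*$ such that

$$(L-\eta^{*\prime}R)\Delta^{\lambda,c}=0\quad\text{for all }(\lambda,c).\tag{21}$$

*Step 3: The representer.* Strong monotonicity gives $|(\partial F^*)^{-1}|\le1/\kappa$. Apply Theorem 1 with $\theta=\Delta_\theta$ and $\varphi=-(\partial F^*)^{-1}\Delta_F$. It provides $(\lambda,c)$ such that $\Delta^\circ=\Delta-\Delta^{\lambda,c}$ has

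$$\|\Delta^\circ_\theta\|_{q,\Omega}\lesssim\|D\Delta\|_{q,\Omega}.$$

The same bound holds for $\Delta_F^\circ(\nu,W)=D\Delta-\partial F^*(\nu,W)\Pi(T)\Delta_\theta^\circ$. By (20) and (21),

$$|(L-\eta^{*\prime}R)\Delta|=|(L-\eta^{*\prime}R)\Delta^\circ|\lesssim\|D\Delta\|_{q,\Omega}.$$

The Hahn–Banach theorem and $L^q$ duality now give $\alpha^*\in L^{q/(q-1)}$, vanishing when $\theta^*(X)\notin\Omega$, such that

$$(L-\eta^{*\prime}R)\Delta=\mathbb E[\alpha^{*\prime}D\Delta]\quad\text{for every bounded }\Delta.\tag{22}$$

*Step 4: The remainder.* Let $S\in\mathcal S$, $\Delta=S-S^*$ and $\delta=\delta(S)$. For each $w$, the function $g(a)=\Delta_F(\Pi(t)a,w)$ has uniformly bounded $W^{s,2}(\Omega)$ norm. Its derivative in $a_0$ is $\partial\Delta_F(\Pi(t)a,w)$. On a bounded Lipschitz domain (Adams and Fournier, 2003, Theorem 5.2),

$$\|g\|_{W^{1,2}}\lesssim\|g\|_{W^{s,2}}^{1/s}\|g\|_{L^2}^{1-1/s}.$$

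Square this, average over $w$ and use Jensen's inequality to obtain

$$\|\partial\Delta_F(\nu,W)\|_{2,\Omega}\lesssim\delta^{1-1/s}.\tag{23}$$

Taylor expansion of $F$ at $\nu$ gives

$$|f_S-f^*-D\Delta|\lesssim|\partial\Delta_F(\nu,W)|\,|\Delta_\theta|+|\Delta_\theta|^2.$$

This remainder is bounded, and its $\|\cdot\|_{1,\Omega}$ norm is $\lesssim\delta^{2-1/s}$. Its $\|\cdot\|_{q,\Omega}$ norm is therefore $\lesssim\delta^{(2-1/s)/q}$. The same expansion, with (19), gives

$$|\mathbb EH_S-\mu^*-L\Delta|+|\mathbb Er_S-R\Delta|\lesssim\delta^{2-1/s}.$$

In $\mathbb E\psi_S-\mu^*$ the linear terms cancel by (22). Hölder's inequality bounds the rest. ∎

### C.2 Proof of Theorem 5

Since $\gamma<2-2/s$, we can fix $q\in(1,4/3]$ with

$$\frac{2-1/s}{q(2+\gamma)}>\frac12.\tag{24}$$

The corresponding $\alpha^*$ lies in $L^4$. Apply Theorem 3 with $S_n^\circ=S^*$. With probability tending to one,

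$$S^*\in\mathcal C_n\subset\mathcal B_n:=\{S\in\mathcal S:\|f_S-f^*\|_2+\delta(S)\le C\bar\rho_n\}.$$

We work on this event.

*Step 1: The estimated multiplier.* The population version of (8) at $S^*$ is the nonsingular system (21). Given sample 1, the coefficients of (8) are means of bounded i.i.d. variables. By (14), (19) and (23), their expectations differ from the coefficients of (21) by $O(\bar\rho_n^{1-1/s})$. Hence

$$|\hat\eta-\eta^*|=O_P(\bar\rho_n^{1-1/s}).\tag{25}$$

*Step 2: The true weights have small imbalance.* For the weights $\alpha_i^*=\alpha^*(X_i,W_i)$,

$$I(\alpha^*)\le2\sup_{\mathcal B_n}|\mathbb E_2(\psi_S-\psi_{S^*})|+2|\hat\eta-\eta^*|\sup_{\mathcal B_n}|\mathbb E_2(r_S-r_{S^*})|.$$

Replace the sample means by expectations. By Theorem 4 and (25), the right side becomes $O_P(\bar\rho_n^{(2-1/s)/q})$. By (24), this is polynomially smaller than $n^{-1/2}$.

To bound the cost of this replacement, consider the functions $\psi_S-\psi_{S^*}$ and the coordinates of $r_S-r_{S^*}$, for $S\in\mathcal B_n$. They have envelope $C(1+|\alpha^*|)\in L^4$. They are Lipschitz in $d_\infty$ with a factor of the same form, so their bracketing entropy is $\lesssim\epsilon^{-\gamma}$. By Hölder's inequality, (14) and (19), their $L^2$ norms are $\lesssim\bar\rho_n^{1/2}=o(n^{-1/8})$.

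Apply (18) with $r=n^{-1/10}$. Since $\gamma<2$, we have $a(r)\gtrsim r^2$. The right side of (18) is therefore

$$\lesssim r^{1-\gamma/2}+\sqrt n\,(\sqrt n\,r^2)^{-3},$$

which tends to zero polynomially. Thus $\sqrt n(\log n)I(\alpha^*)=o_P(1)$.

Comparing (9) at $\hat\alpha$ and at $\alpha^*$, and using $I\ge0$, we conclude that

$$I(\hat\alpha)=o_P(n^{-1/2}),\qquad\mathbb E_2|\hat\alpha|^4=O_P(1).\tag{26}$$

*Step 3: Expansion.* With $\varepsilon=Y-f^*$,

$$\hat\mu=\mathbb E_3g_{S^*}+\mathbb E_2[\hat\alpha'\varepsilon]+\mathbb E_2\big[g_{\hat S}-g_{S^*}-\hat\alpha'(f_{\hat S}-f^*)\big]+(\mathbb E_3-\mathbb E_2)(g_{\hat S}-g_{S^*}).$$

The third term is at most $I(\hat\alpha)$ in absolute value. For the fourth, condition on sample 1 and apply Chebyshev's inequality separately to $H_{\hat S}-H_{S^*}$ and $r_{\hat S}-r_{S^*}$. Their $L^2$ norms tend to zero and $\hat\eta=O_P(1)$, so this term is $o_P(n^{-1/2})$. Therefore

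$$\sqrt n(\hat\mu-\mu^*)=\sqrt n\,\mathbb E_3(g_{S^*}-\mu^*)+\sqrt n\,\mathbb E_2[\hat\alpha'\varepsilon]+o_P(1).\tag{27}$$

*Step 4: Normality.* Let $\mathcal F_n$ be generated by sample 1 and by the variables $(X,W,\tilde W)$ of sample 2. Both $\hat\eta$ and $\hat\alpha$ are $\mathcal F_n$-measurable. Given $\mathcal F_n$, the summands in (27) are independent. They have mean zero, because $\mathbb Er_{S^*}=0$ and $\mathbb E[\varepsilon\mid X,W]=0$. The conditional variance of the two leading terms is

$$\sigma_n^2=\operatorname{Var}(g_{S^*}\mid\mathcal F_n)+\mathbb E_2\big[\hat\alpha'\operatorname{Var}(Y\mid X,W)\hat\alpha\big],$$

where the first variance refers to an observation of sample 3.

By (25), (26) and the nondegeneracy condition, $\sigma_n$ and $1/\sigma_n$ are $O_P(1)$. Since $\varepsilon$ is bounded, (26) shows that the fourth-moment Lyapunov ratio is $O_P(1/n)$. The conditional central limit theorem gives $\sqrt n(\hat\mu-\mu^*)/\sigma_n\to_d\mathcal N(0,1)$.

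*Step 5: The variance estimator.* We have $\mathbb E_3(g_{\hat S}-g_{S^*})^2=o_P(1)$ and

$$\mathbb E_2\big(\hat\alpha'(f_{\hat S}-f^*)\big)^2\le\big(\mathbb E_2|\hat\alpha|^4\big)^{1/2}\big(\mathbb E_2|f_{\hat S}-f^*|^4\big)^{1/2}=o_P(1).$$

So replacing $\hat S$ by $S^*$ changes $\hat\sigma^2$ by $o_P(1)$. After this replacement, Chebyshev's inequality given $\mathcal F_n$ and (26) show that the result is $\sigma_n^2+o_P(1)$. Hence $\hat\sigma=O_P(1)$ and $\hat\sigma/\sigma_n\to_P1$. ∎
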